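# Epistemic Logic over Products of Similarity Graphs

Claude

*Autonomous unpublished manuscript*

## Decidability with Independent Abilities

**Abstract.** Liang and Wáng interpret individual, common, distributed and mutual knowledge over graphs whose edges are labeled by epistemic abilities, and obtain sixteen decidable logics. We ask what happens when the abilities are independent: each ability compares its own component of a state, and the components can be recombined freely. We determine whether satisfiability is decidable for each of the eight languages and each distribution of abilities among finitely many agents. If the comparisons are symmetric, or symmetric and reflexive, a language without distributed knowledge is decidable exactly when any two abilities have nested or disjoint sets of holders. A language with distributed knowledge is then decidable exactly when the agents' sets of abilities form a chain. Arbitrary comparisons give a different boundary. In particular, when the distribution is left open and there are at least three agents, all eight symmetric logics are undecidable, while each of the other eight is decidable exactly when it lacks common knowledge.

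## 1 Introduction

In the semantics of Liang and Wáng [9], an agent is a set of epistemic abilities, and she confuses two states when each of her abilities finds them similar. The distributed knowledge of a group uses all the abilities of its members, and its mutual knowledge uses those they share. Similarity need be neither transitive nor reflexive. The resulting logics are PSPACE complete without common knowledge and EXPTIME complete with it. Symmetry, distributed knowledge and mutual knowledge make no difference to these bounds.

The running example of [9] suggests a further assumption. Its states are five versions of a manuscript, and each ability compares one section of the manuscript. But sections can be recombined: the introduction of one version and the remaining sections of another make a version too. In this paper we study models that contain all such recombinations. We call them *product models*, and we ask which distributions of abilities keep reasoning about them decidable.

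The closest earlier work concerns products in which components are compared by equality. If each agent holds one private component, these are the hypercubes of Lomuscio, van der Meyden and Ryan [11], whose logic of individual knowledge is decidable. If three agents each lack a different one of three components, they are the frames of the undecidable logic $\mathbf{S5}^3$ [12]. Products of non-transitive frames have also been studied extensively [3], and every logic between $\mathbf K^3$ and $\mathbf{S5}^3$ is undecidable [6]. There, however, a modality moves one coordinate and freezes the rest. An agent in our models moves several coordinates at once and forgets the rest, so those results do not settle our question. Attribute-wise similarity is familiar from rough set theory [13], and models with abilities are extracted from data tables in [10], without requiring closure under recombination.

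We give a complete answer. For symmetric similarity and languages without distributed knowledge, decidability holds exactly when the sets of holders of any two abilities are nested or disjoint. This is the perfect phylogeny condition [5], and the three authors in the example of [9] already violate it. With distributed knowledge, any two agents with incomparable abilities cause undecidability. Symmetry also ceases to be harmless, and it matters in both directions: some distributions are decidable only with it, and others only without it.

Several of our tools are borrowed. The lifts in Section 3.1 adapt the runs of the quasimodel method [3]. Lemma 15 adapts the three-variable encoding of tilings that goes back to Kahr, Moore and Wang [7]. In Lemma 17 we code letters by paths to dead ends, a device used by Chagrov and Rybakov [2].

Section 2 introduces product models and the combinatorial conditions that govern them. Section 3 proves the decidability results, and Section 4 the undecidability results. The classification is collected in Theorem 18 and Corollary 19.

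## 2 Syntax and Semantics

### 2.1 Syntax

Fix a finite nonempty set $\mathsf{Ag}$ of agents and a countably infinite set $\mathsf{Prop}$ of variables.

**Definition 1 (languages [9]).** The language $\mathcal{ELCDM}$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid M_G\varphi,$$
where $p\in\mathsf{Prop}$, $a\in\mathsf{Ag}$ and $\emptyset\ne G\subseteq\mathsf{Ag}$. Omitting any selection of the operators for common ($C$), distributed ($D$) and mutual ($M$) knowledge gives eight languages. Throughout, $\mathcal L$ is one of them.

### 2.2 Semantic models

A *model* in the sense of [9] is a tuple $(W,A,E,C,\nu)$. It has a nonempty set $W$ of states, a set $A$ of abilities, an edge function $E:W\times W\to\wp(A)$, a capability function $C:\mathsf{Ag}\to\wp(A)$ and a valuation $\nu:W\to\wp(\mathsf{Prop})$. The *holders* of an ability $i$ are the agents $a$ with $i\in C(a)$. An ability without holders is *idle*.

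**Definition 2 (product models).** A model is a *product model* if there are nonempty sets $V_i$ with binary relations $R_i$, for $i\in A$, such that
$$W=\prod_{i\in A}V_i,\qquad E(s,t)=\{i\in A\mid s_i\,R_i\,t_i\}.$$
The graphs $(V_i,R_i)$ are its *factors*. The model is *symmetric* if all $R_i$ are symmetric, and *tolerant* if they are also reflexive. A factor is *trivial* if it is a single point with a loop.

**Definition 3 (profiles).** A *profile* is a pair $(A,C)$ in which $A$ is finite and contains an idle ability. The *generic profile* has $A=\wp(\mathsf{Ag})$ and $C(a)=\{G\mid a\in G\}$.

The relation of an idle factor affects no formula. Making it empty turns a symmetric product model into a similarity model in the sense of [9], since the positivity condition ($E(s,t)=A$ implies $s=t$) becomes vacuous. Making it universal allows the factor to be absorbed into any other factor. Requiring an idle ability is therefore only a convenience.

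**Example 4 (recombining drafts).** In the example of [9], three authors can judge the sections $C(a)=\{1,2,3\}$, $C(b)=\{2,3,4\}$ and $C(c)=\{4\}$. Add an idle ability. In a product model over this profile, $V_i$ is the set of drafts of section $i$, and $R_i$ says which drafts are similar. Every choice of one draft per section is a possible manuscript.

### 2.3 Semantics

For $X\subseteq A$, write $s\to_X t$ if $X\subseteq E(s,t)$. In a product model, write $s=_Xt$ if $s$ and $t$ agree on $X$.

**Definition 5 (satisfaction [9]).** The operators $K_a$, $D_G$ and $M_G$ are the box modalities of $\to_X$, where $X$ is $C(a)$, $\bigcup_{a\in G}C(a)$ and $\bigcap_{a\in G}C(a)$, respectively. The operator $C_G$ is the box modality of the transitive closure of $\bigcup_{a\in G}\to_{C(a)}$.

Given a profile and a language, let $\mathcal H$ be the family of sets $X$ that belong in this way to the operators $K_a$, $D_G$ and $M_G$ present in the language. For $X\in\mathcal H$, we write $[X]$ for such an operator and $\langle X\rangle$ for its dual. We shall constantly use the following observation: in a product model, whether $s\to_Xt$ holds depends only on the coordinates in $X$, and hence so does the truth of $[X]\varphi$.

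Independence creates new validities. In a tolerant product model, a $K_a$-step followed by a $K_b$-step moves each shared coordinate twice and leaves all other coordinates free. Hence $K_aK_b\varphi\leftrightarrow M_{\{a,b\}}M_{\{a,b\}}\varphi$ is valid there, and in particular $K_a$ and $K_b$ commute.

By the *direct product* of graphs we mean the graph on tuples in which an edge must be an edge in every coordinate.

**Lemma 6 (merging).** *The following hold for arbitrary, for symmetric and for tolerant product models.*

1. *Merging abilities that have the same holders does not change the set of formulas satisfiable over a profile.*
2. *A formula is satisfiable in some product model iff it is satisfiable in one over the generic profile.*

*Proof.* Abilities with the same holders belong to the same members of $\mathcal H$, so their factors can be replaced by their direct product. Conversely, any ability can be added with a trivial factor. Both operations preserve truth, symmetry and tolerance. ∎

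### 2.4 Crossings and overlaps

**Definition 7.** Fix a profile and a language.

- A *crossing* is a triple $X,Y,Z\in\mathcal H$ with $(X\cap Y)\setminus Z\ne\emptyset$ and $(X\cap Z)\setminus Y\neq\emptyset$.
- An *overlap* is a pair $X,Y\in\mathcal H$ with $X\cap Y\ne\emptyset$ and $X\setminus Y\ne\emptyset$.
- The profile and language are *local* if the language lacks common knowledge and some ability is held by every agent.

Note that the first two sets of a crossing form an overlap.

**Lemma 8.**

1. *Without distributed knowledge, there is a crossing iff the sets of holders of some two abilities are neither nested nor disjoint. There is an overlap iff some $C(a)$ and $C(b)$ are neither equal nor disjoint.*
2. *With distributed knowledge, there is a crossing iff some $C(a)$ and $C(b)$ are incomparable. There is an overlap iff some $C(a)$ and $C(b)$ are nonempty and distinct.*
3. *If there is an overlap, there is one whose sets belong to operators $K_a$ or $D_G$.*

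*Proof.* 1. Suppose that one agent holds both $i$ and $j$, a second holds $i$ but not $j$, and a third holds $j$ but not $i$. Their sets form a crossing. Conversely, every member of $\mathcal H$ is an intersection of sets $C(a)$. If it contains both $i$ and $j$, or contains $i$ but not $j$, then the same is true of one of these sets. So a crossing yields three such agents. Next, two sets that are neither equal nor disjoint form an overlap in some order. If the sets $C(a)$ are pairwise equal or disjoint, their intersections add at most $\emptyset$, and there is no overlap.

2. Incomparable sets $Y,Z$ give the crossing $Y\cup Z,Y,Z$. If the sets $C(a)$ form a chain, then $\mathcal H$ is this chain and has no crossing. The union of two distinct nonempty sets forms an overlap with one of them. If there are no two such sets, then $\mathcal H$ has at most one nonempty member.

3. The overlaps exhibited above are of this kind. ∎

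## 3 Decidability

Table 1 gives an overview of the results for a fixed profile and language. This section proves its positive entries.

**Table 1.** Satisfiability in product models over a fixed profile.

| $\mathcal H$ has | Symmetric or tolerant factors | Arbitrary factors |
|---|---|---|
| no overlap | decidable | decidable |
| an overlap but no crossing | decidable | decidable iff local |
| a crossing | undecidable | decidable iff local |

### 3.1 Proof by a finite scheme

In this section we assume one of two situations:

- there is no crossing, and the models are symmetric (or tolerant);
- there is no overlap, and the models are arbitrary.

By Lemma 6 we may assume that distinct abilities have distinct sets of holders. Let $*$ be the idle ability, and put $A'=A\setminus\{*\}$. For $i,j\in A'$, write $i\le j$ if every member of $\mathcal H$ containing $j$ contains $i$. This is a partial order. Put ${\downarrow}j=\{i\in A'\mid i\le j\}$.

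Since there is no crossing, any two elements of a member of $\mathcal H$ are comparable. Consequently every ${\downarrow}j$ is a chain, and every nonempty member of $\mathcal H$ has the form ${\downarrow}j$. Call the minimal abilities *roots*. Every other $j\in A'$ has a parent $j^-$. If there is no overlap, then all elements of $A'$ are roots.

The plan is to compress a model into a finite tree of graphs, and then to rebuild a product from it.

**Definition 9 (schemes).** A *scheme* consists of

- a finite graph $G_i$ for each $i\in A'$, with loops allowed;
- a surjective homomorphism $p_j:G_j\to G_{j^-}$ for each non-root $j$, and a division of the vertices of $G_j$ into *live* and *dead* ones;
- a finite nonempty set $T$ with a valuation and maps $t\mapsto t_i\in G_i$.

A family $(g_i)_{i\in A'}$ of vertices is *coherent* if $p_j(g_j)=g_{j^-}$ for all non-roots $j$. We require:

- **(S1)** The families $(t_i)_{i\in A'}$ with $t\in T$ are exactly the coherent families.
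- **(S2)** Dead vertices lie on no edge. Each of the two kinds of vertex occurs either in every fibre of $p_j$ or in none.
- **(S3)** If $g\in G_j$ is live, then every successor of $p_j(g)$ is the image of a successor of $g$.

Formulas are evaluated on $T$ by letting $t\to_{{\downarrow}i}t'$ iff $(t_i,t'_i)$ is an edge of $G_i$, and letting $\to_\emptyset$ be universal. A scheme is *symmetric* or *tolerant* if all the $G_i$ are.

**Lemma 10 (from products to schemes).** *If $\varphi$ is satisfied in a product model, then it is satisfied in a scheme whose size has a bound computable from $\varphi$. The scheme is symmetric or tolerant if the model is.*

*Proof.* Let $\Sigma$ consist of the subformulas of $\varphi$, together with $K_a\psi$ and $K_aC_G\psi$ for each subformula $C_G\psi$ and $a\in G$. Let $\sigma(s)$ be the set of members of $\Sigma$ true at $s$. By recursion from the maximal abilities downwards, let $d_i(s)$ record

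- whether $s_i$ has an $R_i$-successor;
- the set $\{\sigma(t)\mid t=_{{\downarrow}i}s\}$;
- for each child $j$ of $i$, the set $\{d_j(t)\mid t=_{{\downarrow}i}s\}$.

Put $g_i(s)=(d_k(s))_{k\le i}$. This depends only on the coordinates in ${\downarrow}i$.

The vertices of $G_i$ are the values of $g_i$, and its edges are the pairs $(g_i(s),g_i(t))$ with $s\to_{{\downarrow}i}t$. The map $p_j$ deletes the last entry. The vertex $g_j(s)$ is live iff $s_j$ has a successor. Finally, $T$ consists of the tuples $\hat s=(\sigma(s),(g_i(s))_i)$, with the evident valuation and maps. The sizes are computably bounded, and symmetry and reflexivity are inherited.

We have the following extension property.

> (†) If $g\in G_j$ and $p_j(g)=g_{j^-}(s)$, then $s_j$ can be changed so that $g_j(s)=g$.

Indeed, let $g=g_j(u)$. Since $d_{j^-}(u)=d_{j^-}(s)$, some $t=_{{\downarrow}j^-}s$ has $d_j(t)=d_j(u)$. Replace $s_j$ by $t_j$.

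For (S1), we realize a coherent family by first choosing the root coordinates and then applying (†) upwards. Conditions (S2) and (S3) concern non-roots, so there the model is symmetric. Both ends of an edge of $G_j$ are therefore live. A fibre contains a vertex of a given kind iff $V_j$ contains a value of that kind. This gives (S2).

For (S3), suppose an edge leaving $p_j(g)$ comes from $s\to_{{\downarrow}j^-}t$. By (†) we may assume $g_j(s)=g$. Replacing $t_j$ by a successor of $s_j$ gives the required edge of $G_j$.

It remains to check truth. Clearly $s\to_Xt$ implies $\hat s\to_X\hat t$. In the other direction, we claim that if $\hat s\to_X\hat t$, then there are states $s'\to_Xt'$ with $\sigma(s')=\sigma(s)$ and $\sigma(t')=\sigma(t)$. This is trivial for $X=\emptyset$. For $X={\downarrow}i$, take $u\to_Xv$ with $d_i(u)=d_i(s)$ and $d_i(v)=d_i(t)$. The second component of $d_i$ supplies suitable $s'=_Xu$ and $t'=_Xv$.

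The usual filtration induction [1] now shows that $s$ and $\hat s$ agree on $\Sigma$. In the case of $C_G\psi$, a refuting path in the model maps to a refuting path in $T$. Conversely, if $C_G\psi\in\sigma(s)$, then the formulas $K_a\psi$ and $K_aC_G\psi$ carry both $\psi$ and $C_G\psi$ along every $G$-path from $\hat s$. ∎

The converse rests on the fact that all branching can be moved into the root factors. Every other factor can be given a relation consisting of loops only.

**Lemma 11 (from schemes to products).** *If $\varphi$ is satisfied in a symmetric (tolerant) scheme, then it is satisfied in a symmetric (tolerant) product model. If there is no overlap and $\varphi$ is satisfied in any scheme, then it is satisfied in a product model.*

*Proof.* We construct factors $V_i$ for $i\in A'$, starting at the roots. Let $U_i$ be the direct product of the $V_k$ with $k\le i$. We also construct surjective bounded morphisms $h_i:U_i\to G_i$ such that

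> (‡) for every non-root $j$ and every $u\in U_{j^-}$, the map $x\mapsto h_j(u,x)$ sends $V_j$ onto the fibre $p_j^{-1}(h_{j^-}(u))$.

If there is no overlap, take $V_i=G_i$ and let $h_i$ be the identity.

Now let the scheme be symmetric. By a *forest* we mean an undirected graph without loops or cycles. A homomorphism $h$ from a forest is *rich* if, for every vertex $u$ and every neighbor $g$ of $h(u)$, infinitely many neighbors of $u$ are sent to $g$. We make every $U_i$ a forest and every $h_i$ rich.

*Roots.* For each $g\in G_i$, grow a tree from a node labeled $g$. Give every node infinitely many children labeled $g'$, for each neighbor $g'$ of its label. Let $V_i$ be the disjoint union of these trees, and let $h_i$ be the labeling.

*Non-roots.* Write $U=U_{j^-}$ and $h=h_{j^-}$. A *lift* is a map $x:U\to G_j$ with $p_j\circ x=h$. Let $V_j$ consist of

- all lifts that are rich homomorphisms and take only live values, each carrying a loop;
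- all lifts that take only dead values.

There are no other edges. Put $h_j(u,x)=x(u)$. The graph $U_j$ is a disjoint union of copies of $U$ and isolated vertices, so it is a forest. The map $h_j$ is rich, because dead vertices have no neighbors.

To prove (‡), let $p_j(g)=h(u)$. If $g$ is dead, then (S2) gives a lift with dead values that sends $u$ to $g$.

If $g$ is live, root the component of $u$ at $u$ and put $x(u)=g$. Root the other components anywhere, and use (S2) to give their roots live values in the appropriate fibres. Suppose $x(v)$ is defined and live, and let $g'$ be a neighbor of $h(v)$. Infinitely many children of $v$ are sent to $g'$ by $h$. By (S3), the finite set of neighbors of $x(v)$ lying over $g'$ is nonempty. Assign each of these neighbors to infinitely many of those children, using up all of them. The new values are live by (S2). Every neighbor of $x(v)$ lies over a neighbor of $h(v)$, so the resulting lift is rich. This proves (‡), and surjectivity of $h_j$ follows.

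If the scheme is tolerant, it has no dead vertices, so all non-root factors carry the identity relation. After the construction, add all loops to the root factors. This adds only loops to the $U_i$. As the $G_i$ are reflexive, the $h_i$ remain bounded morphisms.

*The model.* Let $V_*=T$, with the identity relation. By (‡), each state $s$ determines a coherent family $(h_i(s|_{{\downarrow}i}))_i$. Let $f(s)=s_*$ if $s_*$ has this family. Otherwise let $f(s)$ be any member of $T$ with this family, which exists by (S1). Pull the valuation back along $f$.

The map $f$ preserves every $\to_X$ with $X\in\mathcal H$. It is onto: given $t\in T$, choose the root coordinates, then the other coordinates by (‡), and put $s_*=t$. This also gives the back condition for $X=\emptyset$.

Suppose $f(s)\to_{{\downarrow}i}t$. Since $h_i$ is a bounded morphism, $s|_{{\downarrow}i}$ has a successor $u$ with $h_i(u)=t_i$. By (‡) and coherence, $h_k(u|_{{\downarrow}k})=t_k$ for all $k\le i$. Choosing the remaining coordinates as before extends $u$ to a state $s'$ with $f(s')=t$ and $s\to_{{\downarrow}i}s'$.

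Thus $f$ is a surjective bounded morphism for all the relations $\to_X$, and hence also for those of common knowledge. It therefore preserves truth. ∎

### 3.2 Proof by selection

In the local case every modality moves a common coordinate, and we can use this coordinate as a clock. The difficulty is that every other factor must be the same graph at all times.

**Lemma 12 (finite products).** *Suppose the profile and language are local. If $\varphi$ is satisfied in a product model, then it is satisfied in a finite product model whose size has a bound computable from $\varphi$.*

*Proof.* Let $0$ be an ability held by all agents, so that $0\in X$ for every $X\in\mathcal H$. Let $\varphi$ have modal depth $d$ and be true at $s$.

On each $V_i$, let $\equiv_0$ be the universal relation, and let $x\equiv_{k+1}y$ iff the successors of $x$ and those of $y$ meet the same $\equiv_k$-classes. Each of these equivalences refines the previous one and has computably bounded index.

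Choose finite sets $F_i^t\subseteq V_i$ successively for $t=0,\dots,d$, with $s_i\in F_i^0$, so that:

1. $F_i^t$ meets every $\equiv_d$-class.
2. If $t<d$ and $x\in F_i^t$ has a successor in some $\equiv_d$-class, then it has one in that class that lies in $F_i^{t+1}$.
3. If $t<d$ and a subformula $[X]\psi$ of $\varphi$ fails at a state of $\prod_iF_i^t$, then this state has an $X$-successor in $\prod_iF_i^{t+1}$ refuting $\psi$.

Their sizes can be computably bounded.

We now define new factors. Let $V'_0=\{(t,b)\mid t\le d,\ b\in F_0^t\}$, with an edge from $(t,b)$ to $(t+1,b')$ iff $bR_0b'$. For $i\ne0$, let $V'_i$ consist of the tuples
$$x=(x^0,\dots,x^d)\quad\text{with } x^t\in F_i^t \text{ and } x^t\equiv_{d-t}x^0\text{ for all }t.$$
Put $xR'_iy$ iff $x^tR_iy^{t+1}$ for all $t<d$. These factors have two properties.

(a) *Every $z\in F_i^t$ is $x^t$ for some $x\in V'_i$.* By condition 1, the other entries can be chosen in the $\equiv_d$-class of $z$.

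(b) *If $x\in V'_i$, $t<d$ and $x^tR_iz$ with $z\in F_i^{t+1}$, then $xR'_iy$ for some $y$ with $y^{t+1}=z$.* Since $x^0\equiv_{d-t}x^t$, the element $x^0$ has a successor $z'\equiv_{d-t-1}z$. Choose $y^0\in F_i^0$ with $y^0\equiv_dz'$. For each $k<d$ we have $x^k\equiv_{d-k}x^0$. Hence, by condition 2, $x^k$ has a successor $y^{k+1}\in F_i^{k+1}$ with $y^{k+1}\equiv_{d-k-1}z'$. For $k=t$ we may take $z$ itself. The tuple $y$ is as required.

Say that a state $u$ of the new product has *time* $t$ if $u_0=(t,b)$ for some $b$. Let $\pi(u)\in\prod_iF_i^t$ have coordinate $b$ at $0$ and coordinate $u_i^t$ at each $i\ne0$. Pull the valuation back along $\pi$.

We claim that $u$ and $\pi(u)$ agree on all subformulas of $\varphi$ of depth at most $d-t$. We argue by induction, and only the modal step needs attention. If $u\to_Xv$, then $v$ has time $t+1$ and $\pi(u)\to_X\pi(v)$. Conversely, suppose $[X]\psi$ fails at $\pi(u)$, and take a witness $w$ from condition 3. Use $(t+1,w_0)$ at $0$, property (b) on $X\setminus\{0\}$, and property (a) outside $X$. This gives a state $v$ with $u\to_Xv$ and $\pi(v)=w$, and the claim follows.

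By (a), $s=\pi(u)$ for some $u$ of time $0$. So $\varphi$ holds at $u$. ∎

**Theorem 13 (decidability).** *Satisfiability in symmetric product models, and in tolerant product models, is decidable if there is no crossing. Satisfiability in arbitrary product models is decidable if there is no overlap, or if the profile and language are local.*

*Proof.* By Lemmas 10–12, it suffices to inspect finitely many schemes, or finitely many finite product models. ∎

## 4 Undecidability

A *tile set* is a finite set of tiles with a horizontal and a vertical matching relation. By König's lemma [8], it tiles $\mathbb Z^2$ iff it tiles $\mathbb N^2$ iff it tiles every finite square. We use the theorem of Gurevich and Koryakov [4]:

> No decidable set contains all tile sets that admit a doubly periodic tiling of $\mathbb Z^2$ and excludes all tile sets that admit no tiling of $\mathbb Z^2$.

In particular, tileability is undecidable.

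### 4.1 Symmetric product models

Fix a crossing $X,Y,Z$, and put
$$I=(X\cap Y)\setminus Z,\qquad J=(X\cap Z)\setminus Y.$$
Choose $i\in I$ and $j\in J$. We use tiles as variables. Let $\mathrm{east}(t)$ and $\mathrm{north}(t)$ be the disjunctions of the tiles that may be placed to the right of $t$ and above $t$.

Write $\boxdot_Y\psi$ for $\langle Y\rangle[Y]\psi$, and similarly for $Z$. In a symmetric product model,
$$s\models\boxdot_Y\psi\ \text{ and }\ s'=_Ys\quad\text{imply}\quad s'\models\psi,\tag{1}$$
because any $Y$-successor of $s$ has $s'$ as a $Y$-successor. Thus symmetry gives the language a hold on equality of coordinates. There are two reductions, according to whether $Y$ and $Z$ intersect.

**Lemma 14 (reduction for disjoint $Y$ and $Z$).** *Suppose $Y\cap Z=\emptyset$. From a tile set one can compute a formula $\varphi$ such that:*

1. *if there is a doubly periodic tiling, then $\varphi$ is satisfied in a finite tolerant product model;*
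2. *if $\varphi$ is satisfied in a symmetric product model, then there is a tiling.*

*Proof.* For $c\in\mathbb Z_4$, put $\alpha_c=[Y]p_c$ and $\beta_c=[Z]q_c$. Let $\gamma_{c,d}=\alpha_c\wedge\beta_d$. Let $\theta$ say that exactly one $\alpha_c$, exactly one $\beta_d$ and exactly one tile hold, and that for all $c,d,t$,
$$\begin{aligned}\gamma_{c,d}\wedge t\ \to\ {}&\langle X\rangle\gamma_{c+1,d+1}\wedge[X]\big(\gamma_{c+1,d+1}\to\mathrm{east}(t)\big)\\ {}\wedge{}&\langle X\rangle\gamma_{c+1,d-1}\wedge[X]\big(\gamma_{c+1,d-1}\to\mathrm{north}(t)\big).\end{aligned}$$
Put $\varphi=\boxdot_Y\boxdot_Z\theta$.

1. Let the tiling $\tau$ have period $N$ in both directions. Let the factors $i$ and $j$ be the cycle $\mathbb Z_{4N}$ with all loops, and let the other factors be trivial. At $(x,y)$, make $p_c$ true iff $x\not\equiv c+2\pmod 4$, and make $q_c$ true iff $y\not\equiv c+2\pmod 4$. Then $\gamma_{c,d}$ holds iff $x\equiv c$ and $y\equiv d\pmod4$. Place at $(x,y)$ the tile
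$$\tau\big(\lfloor(x+y)/2\rfloor,\lfloor(x-y)/2\rfloor\big).$$
Now $\theta$ holds everywhere, and hence so does $\varphi$.

2. Since $Y\cap Z=\emptyset$, two applications of (1) show that $\theta$ holds everywhere. Take a state $s_0\models\gamma_{c,d}$. The diamonds in $\theta$ give an $X$-path $(s_k)_{k\in\mathbb Z}$ with $s_k\models\gamma_{c+|k|,\,d+k}$. For $m,n\ge0$, let $g(m,n)$ agree with $s_{m-n}$ on $Z$ and with $s_{m+n}$ elsewhere. Then $g(m,n)\models\gamma_{c+m+n,\,d+m-n}$. By symmetry, both $g(m+1,n)$ and $g(m,n+1)$ are $X$-successors of $g(m,n)$. So the tiles at these states form a tiling of $\mathbb N^2$. ∎

When $Y$ and $Z$ share an ability, the formulas $\alpha_c$ and $\beta_d$ can both depend on it, and this recombination fails. We instead use the shared coordinate to compare two whole columns at once.

**Lemma 15 (reduction for intersecting $Y$ and $Z$).** *The conclusion of Lemma 14 also holds if $Y\cap Z\ne\emptyset$.*

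*Proof.* Let $\theta_1$ be the conjunction of
$$\langle X\rangle\Big(\boxdot_Yp\wedge\langle Z\rangle\big([Y]q\wedge\langle Y\rangle\top\big)\Big)\tag{2}$$
and, for all tiles $t$,
$$t\to[X]\Big(p\to\boxdot_Z\big(q\to[X]\,\mathrm{east}(t)\big)\Big).\tag{3}$$
Intuitively, $p$ marks a column and $q$ marks the next one. Obtain $\theta_2$ from $\theta_1$ by exchanging $Y$ and $Z$, replacing east by north, and replacing $p,q$ by fresh variables $p',q'$. Let $\theta$ say that exactly one tile holds and that $\theta_1\wedge\theta_2$ holds. Put
$$\varphi=\boxdot_Y\boxdot_Zf\ \wedge\ \boxdot_Y\boxdot_Z(f\to\theta).$$

1. Let the tiling $\tau$ have period $N$ in both directions. Let the factors $i$ and $j$ be $\mathbb Z_N$ with the identity relation. Give one ability of $Y\cap Z$ the following tree, with all loops added. Its root $r$ has children $r'$, $r''$, and $h_m,v_m$ for $m\in\mathbb Z_N$. Each $h_m$ has a single child $h'_m$, and each $v_m$ has a single child $v'_m$. The other factors are trivial.

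Write states as $(\ell,m,n)$, where $\ell$ is a node of the tree. Place the tile $\tau(m,n)$ at $(\ell,m,n)$, and let

- $f$ hold iff $\ell\in\{r,r'\}$;
- $p$ hold iff $\ell\in\{h_m,h'_m\}$, and $q$ hold iff $\ell\in\{h_{m-1},h'_{m-1}\}$;
- $p'$ hold iff $\ell\in\{v_n,v'_n\}$, and $q'$ hold iff $\ell\in\{v_{n-1},v'_{n-1}\}$.

At $(r,m,n)$, formula (2) is witnessed by $(h_m,m,n)$. From there, $\boxdot_Yp$ is witnessed by $(h'_m,m,n)$, and the $Z$-diamond by $(h'_m,m+1,n)$.

For (3), an $X$-successor satisfying $p$ is $(h_m,m,n)$ or $(h'_m,m,n)$. Witness $\boxdot_Z$ by $(h'_m,m,n)$. Its $Z$-successors satisfying $q$ end in $(m+1,n)$, and so do all their $X$-successors. Thus $\theta_1$ holds whenever $\ell=r$, and likewise $\theta_2$.

Finally, $\varphi$ holds at $(r,0,0)$. The diamonds of the two operators $\boxdot$ are witnessed at $r'$ in the first conjunct, and at $r''$ in the second.

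2. Let $s\models\varphi$. For tuples $u$ on $I$ and $v$ on $J$, let $s[u,v]$ be $s$ with these coordinates substituted. Since $J\cap Y=\emptyset$ and $I\cap Z=\emptyset$, two applications of (1) to each conjunct give $s[u,v]\models\theta$. Let $\tau(u,v)$ be the tile at $s[u,v]$.

*Claim. For every $u$ there is $u'$ such that, for all $v$, the tile $\tau(u',v)$ may be placed to the right of $\tau(u,v)$.*

By (2), there are states
$$s[u,s|_J]\to_Xw\to_Zz\to_Yz'$$
with $w\models\boxdot_Yp$ and $z\models[Y]q$. Put $u'=z|_I$.

Fix $v$, and let $t=\tau(u,v)$. By (2), $s[u,v]$ has an $X$-successor. Let $x$ agree with this successor on $J$ and with $w$ elsewhere. Then $s[u,v]\to_Xx$. Also $x=_Yw$, so $x\models p$. By (3),
$$x\models\boxdot_Z(q\to[X]\,\mathrm{east}(t)).$$

Let $x'$ agree with $z'$ on $Y\setminus Z$ and with $x$ elsewhere. Then $z\to_Yx'$. On $Y\setminus Z$ this follows from $z\to_Yz'$. On $Y\cap Z$, where $x'$ agrees with $w$, it follows from $w\to_Zz$ by symmetry. So $x'\models q$. Since $x'=_Zx$, we obtain $x'\models[X]\,\mathrm{east}(t)$.

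Finally, $x'\to_Xs[u',v]$. On $I$ this reverses the step from $z$ to $z'$. On $X\setminus I$ it reverses the step from $s[u,v]$ to $x$. The claim follows.

Iterating the claim gives tuples $u_0,u_1,\dots$. Its counterpart for $\theta_2$ gives tuples $v_0,v_1,\dots$. Then $(m,n)\mapsto\tau(u_m,v_n)$ is a tiling. ∎

### 4.2 Arbitrary product models

Without symmetry, (1) is lost. In exchange, a factor can store information in the lengths of its paths to dead ends, and this information survives recombination. We use it to compare an infinite word with all its shifts.

Given a tile set, let $\Gamma$ consist of the tiles and two further letters $\triangleright$ and $\#$. Call a pair $(u,v)$ of equally long words over $\Gamma$ *bad* if one of the following holds.

- **(B1)** $u$ has length $7$ and begins with $\triangleright$, but is not of the form $\triangleright\,\#\,t\,\#\,t'\,t''\,\#$ with tiles $t,t',t''$.
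- **(B2)** $u$ has length $2$, and it either ends with $\triangleright$ or consists of two tiles that do not match horizontally.
- **(B3)** $u$ begins with $\#r\#$ and $v$ begins with $\#r'\#$, where $r,r'$ are words of tiles with $|r'|=|r|+1$, and one of two things happens. Either some tile of $r$ cannot be placed below the tile of $r'$ in the same position, or the third $\#$ of $u$ is at a position $k\le|u|-2$ and $v$ does not have its third $\#$ at position $k+2$.

These conditions only compare positions at distance at most two. So one can compute a deterministic finite automaton over $\Gamma\times\Gamma$ that accepts exactly the bad pairs. Call an infinite word *good* if it begins with $\triangleright$ and no pair of its contiguous subwords is bad.

**Lemma 16.** *There is a good word iff there is a tiling.*

*Proof.* Given a tiling, let $r_k$ consist of the first $k$ tiles of row $k$. Then $\triangleright\#r_1\#r_2\#\cdots$ is good.

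Conversely, by (B1) a good word begins with $\triangleright\#r_1\#r_2\#$, where $|r_1|=1$ and $|r_2|=2$. By (B2) it contains no further $\triangleright$. Suppose it contains $\#r_k\#r_{k+1}\#$ with $|r_k|=k$ and $|r_{k+1}|=k+1$. Apply (B3) to long subwords starting at the first and at the second of these separators. The third $\#$ of the first subword is at position $2k+4$. So the third $\#$ of the second is at position $2k+6$, and the next block $r_{k+2}$ has length $k+2$.

By induction, $|r_k|=k$ for all $k$. By (B2) and (B3), the blocks are the rows of a tiled infinite triangle. This triangle contains arbitrarily large squares. ∎

**Lemma 17 (reduction for an overlap).** *Suppose that there is an overlap and that the profile and language are not local. From a tile set one can compute a formula that is satisfiable in a product model iff there is a good word.*

*Proof.* Take an overlap $X,Y$ as in Lemma 8(3). Number the letters of $\Gamma$ as $1,\dots,m$. Let the automaton for bad pairs have initial state $q_0$ and transition function $\delta$, and use its states as variables. For $\sigma\in\Gamma$, put
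$$\mu=\langle X\rangle^{m+1}\top,\qquad\lambda_\sigma=\mu\wedge\langle X\rangle\big(\langle X\rangle^\sigma\top\wedge[X]^{\sigma+1}\bot\big),\qquad\alpha_\sigma=[Y]p_\sigma.$$
Let $\theta$ be the conjunction of the following formulas:

- $\langle Y\rangle\top$;
- $c\to\big(\text{exactly one }\alpha_\sigma\text{ holds}\big)\wedge\bigwedge_\sigma(\alpha_\sigma\leftrightarrow\lambda_\sigma)\wedge\langle X\rangle\mu\wedge[X](\mu\to c)$;
- $q_0$, and $\neg q$ for every accepting state $q$;
- $q\wedge\alpha_\sigma\wedge\lambda_\rho\to[X]\,\delta(q,(\sigma,\rho))$, for all $q,\sigma,\rho$.

Let $\iota=c\wedge\alpha_\triangleright$. If the language has common knowledge, put
$$\varphi=\langle Y\rangle\iota\wedge C_{\mathsf{Ag}}\theta.$$
Otherwise no ability is held by all agents. In that case list the agents as $a_1,\dots,a_n$, write $\Box$ for $K_{a_1}\cdots K_{a_n}$, and put
$$\varphi=\neg\Box\neg\iota\wedge\Box\theta.$$

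*From a good word to a model.* Let $w_0w_1\cdots$ be good. Give one ability in $X\cap Y$ the factor $\mathbb Z$ with the successor relation. Give one ability in $X\setminus Y$ the same factor, with a fresh directed path of $w_l+1$ edges leaving each $l\ge0$. The other factors are trivial. Write states as $(k,x)$.

Make $p_\sigma$ true at $(k+1,x)$ iff $k\ge0$ and $w_k=\sigma$. Make $c$ true exactly at the states $(k,k)$ with $k\ge0$. Then:

- $\mu$ holds at $(k,x)$ iff $x\in\mathbb Z$;
- $\alpha_\sigma$ holds at $(k,x)$ iff $k\ge0$ and $w_k=\sigma$;
- $\lambda_\sigma$ holds at $(k,x)$ iff $x$ is a nonnegative integer and $w_x=\sigma$.

For $l\in\mathbb Z$, make $q$ true at $(k,l)$ iff $q=q_0$ or the automaton reaches $q$ on a pair of equally long subwords ending just before positions $k$ and $l$. If $x\notin\mathbb Z$, make exactly the non-accepting states true at $(k,x)$. Since the word is good, $\theta$ holds everywhere.

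The state $(0,0)$ satisfies $\iota$, and $(k,k)\to_S(k+1,k+1)$ for every $S\subseteq A$. So $\varphi$ holds at $(-1,-1)$ in the first case, and at $(-n,-n)$ in the second.

*From a model to a good word.* Let $\varphi$ hold at $e$. Let $\Omega$ be the set of states accessible from $e$ for $C_{\mathsf{Ag}}$ in the first case, and for $\Box$ in the second. Then $\theta$ holds on $\Omega$. Let $s_0\in\Omega$ witness the first conjunct of $\varphi$.

In the first case, $\Omega$ contains all $Y$-successors of $e$ and of its own members, by the choice of $Y$.

In the second case, the relation of $\Box$ acts on each coordinate $i$ as a composition of copies of $R_i$ and at least one universal relation. Since $\Omega\ne\emptyset$, it follows that $\Omega=\prod_i\Omega_i$, where $\Omega_i$ is the image of $V_i$ under some power of $R_i$. In particular, $\Omega_i$ is closed under $R_i$-successors.

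In both cases we therefore have:

> (4) Let $S$ be $Y$ or $X\cup Y$. If $s\in\Omega$, $s\to_St$, and $t$ agrees with $s$ outside $S$, then $t\in\Omega$.

Suppose $s_k\in\Omega$ satisfies $c$. Define $s_{k+1}$ as follows. On $X$ it agrees with an $X$-successor of $s_k$ satisfying $\mu$. On $Y\setminus X$ it agrees with a $Y$-successor of $s_k$. Elsewhere it agrees with $s_k$. Then $s_k\to_{X\cup Y}s_{k+1}$, and $s_{k+1}\in\Omega$ by (4). Since $\mu$ depends only on the coordinates in $X$, the state $s_{k+1}$ satisfies $\mu$, and hence $c$.

Let $w_k$ be the unique letter with $s_k\models\alpha_{w_k}$. Then $w_0=\triangleright$ and $s_k\models\lambda_{w_k}$.

Let $g(k,l)$ agree with $s_k$ on $Y$ and with $s_l$ elsewhere. This state lies in $\Omega$. In the first case it is a $Y$-successor of $s_{k-1}$, or of $e$ if $k=0$. In the second case $\Omega$ is a product. Moreover,
$$g(k,l)\to_Xg(k+1,l+1)\qquad\text{and}\qquad g(k,l)\models\alpha_{w_k}.$$

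We claim that also $g(k,l)\models\lambda_{w_l}$. Consider the direct product of the factors in $X\cap Y$, and the restrictions to it of the states in $\Omega$. By (4) and $\langle Y\rangle\top$, this set of restrictions is closed under successors and contains no dead end. Hence projection to $X\setminus Y$ is a bounded morphism for $\to_X$ on the states reachable from $\Omega$ by zero or more $X$-steps. The formula $\lambda_{w_l}$ contains no variables and uses only the modality $[X]$. So its truth on $\Omega$ depends only on the coordinates in $X\setminus Y$. On these, $g(k,l)$ agrees with $s_l$, which proves the claim.

By induction on $h$, the automaton state reached on
$$(w_k\cdots w_{k+h-1},\ w_l\cdots w_{l+h-1})$$
is now true at $g(k+h,l+h)$. It is therefore not accepting, and the word is good. ∎

### 4.3 The classification

We can now put the results together.

**Theorem 18 (fixed profile).** *Fix a profile and one of the eight languages.*

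1. *Satisfiability in symmetric product models is decidable iff there is no crossing. The same holds for tolerant product models.*
2. *Satisfiability in arbitrary product models is decidable iff there is no overlap or the profile and language are local.*
3. *If there is a crossing, then the set of formulas valid in all finite symmetric product models is not recursively enumerable. The same holds for finite tolerant product models.*

*Proof.* The decidable cases are Theorem 13. The undecidable cases of clause 2 follow from Lemmas 16 and 17.

Suppose there is a crossing. By Lemmas 14 and 15 and the theorem of Gurevich and Koryakov, satisfiability is undecidable in every class of symmetric product models over the profile that contains the finite tolerant ones. This completes clause 1. It also gives clause 3, because satisfiability in the two finite classes is recursively enumerable, so its complement is not. ∎

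In Example 4, abilities $3$ and $4$ are held by $\{a,b\}$ and $\{b,c\}$. Thus even individual knowledge is undecidable in symmetric product models over that profile.

Symmetry can also restore decidability. For two agents with $\emptyset\ne C(a)\subsetneq C(b)$, the language $\mathcal{ELCDM}$ is decidable in symmetric product models and undecidable in arbitrary ones.

In the sixteen logics of [9], the capability function varies with the model. Their counterparts for independent abilities behave as follows.

**Corollary 19 (open profile).** *If the abilities and the capability function are unrestricted, then satisfiability is decidable exactly for the languages listed in Table 2.*

**Table 2.** The decidable languages when the profile is left open.

| Number of agents | Symmetric or tolerant product models | Arbitrary product models |
|---|---|---|
| one | all eight | all eight |
| two | the four without distributed knowledge | the four without common knowledge |
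| three or more | none | the four without common knowledge |

*Proof.* By Lemma 6 we may use the generic profile. It has an ability held by all agents, so it is local exactly for the languages without common knowledge. By Lemma 8, it has an overlap iff there are at least two agents.

With two agents, any two sets of holders are nested or disjoint, while $C(a)$ and $C(b)$ are incomparable. So there is a crossing exactly when the language has distributed knowledge. With three or more agents, the sets of holders $\{a,b\}$ and $\{a,c\}$ give a crossing in every language. Now apply Theorem 18. ∎

## 5 Conclusion

We have determined when the epistemic logics of similarity graphs remain decidable under the assumption that abilities are independent. In the symmetric case, decidability holds exactly when the abilities can be arranged in a forest so that each operator for individual, distributed or mutual knowledge reads an initial part of one branch. In the arbitrary case, an overlap already causes undecidability, unless a universally shared ability and the absence of common knowledge keep every formula local.

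Our decision procedures give only computable bounds, and we have not determined the exact complexity of the decidable cases. We also leave open which of the decidable logics are finitely axiomatizable. The symmetric two-agent logics with mutual knowledge are a natural place to begin.
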